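# Inefficiency of Perturbed Learning Automata in Network Formation Games: With a Large Utility Offset, the Worst Case Jumps from 3/2 to 2 at Link Cost 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chasparis illustrated his analysis of perturbed learning automata on a network formation game. His simulation settled on the payoff-dominant wheel, which suggested that more than convergence to Nash equilibria might be provable. This paper examines how much more. Nodes pay $\kappa\in(0,1)$ per link and may link only to prescribed, not necessarily mutual, neighbors. An offset $b>0$ makes utilities positive. The perturbation tends to zero first, and then the step-size.

We prove that every stochastically stable network has fewer than $3/2$ times the minimum number of links if $\kappa\le1/8$, or if $\kappa<2/3$ and $b$ is large enough in terms of $\kappa$ and the number $n$ of nodes. For every $\kappa$ and $b$, we construct neighborhoods that admit a wheel but whose only stochastically stable network has $(3/2-o(1))n$ links. For every $\kappa\ge2/3$ and every $b$, we construct neighborhoods in which all stochastically stable networks have $2-o(1)$ times the minimum number of links, the worst possible for a Nash network. For large offsets, this determines the worst-case ratio at every $\kappa\in(0,1)$.

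## I. Introduction

Payoff-based learning is attractive for distributed optimization because each agent needs to observe only its own utility. The usual guarantee is that play concentrates on Nash equilibria. When equilibria differ in quality, two further questions arise: a) *Is a payoff-dominant equilibrium selected whenever one exists?* and b) *If not, how inefficient can the selected equilibrium be?*

Chasparis [1] reduced the stochastic stability of *perturbed learning automata* to a finite Markov chain and applied the reduction to distributed network formation. A Nash network of that game may have almost twice as many links as necessary. In the six-node simulation of [1], however, the automata formed the optimal wheel. This was read as a sign that stronger convergence results are possible.

In the present paper, we find the limits of such a strengthening in that game. The answer to a) is negative at every link cost. For large utility offsets, the answer to b) is a factor of exactly $3/2$ when a link costs less than $2/3$, and exactly $2$ otherwise.

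In the remainder of the paper, Section II presents the model, related work and contributions. Section III states the results, and Section IV develops the tools. Section V proves the upper bound, Section VI gives the two constructions, and Section VII concludes.

**Notation:**

- $|G|$ is the number of links of a digraph $G$, and $d_i(G)$ is the number of links into node $i$.
- $G[S]$ is the subgraph induced by a node set $S$.
- Node $i$ *holds* $j$ if the link $j\to i$ is present. It *sees* $j$, and $j$ *reaches* $i$, if there is a path from $j$ to $i$.
- *Connected* means strongly connected. A connected digraph is *minimal* if deleting any link disconnects it. It then has at most $2n-2$ links, being the union of an in-tree and an out-tree.

## II. Perturbed Learning Automata in Network Formation

### A. Terminology

There are $n\ge3$ nodes. The neighborhoods are described by a connected *host* digraph $H$, which contains $j\to i$ when $j$ is a neighbor of $i$. An action of node $i$ is any set of host links into $i$. Thus an action profile is a spanning subgraph $G\subseteq H$, called a *network*. The utility of $i$ is

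$$u_i(G)=b+\#\{j\ne i: i\text{ sees }j\}-\kappa\, d_i(G),\qquad 0<\kappa<1,\quad b>0. \tag{1}$$

This is the utility of [1, Section VI-B] plus an offset. Some offset is needed for positivity, since the empty action would otherwise earn zero. All utilities lie in $[b,U]$, where $U\doteq b+n-1$.

Let $\mathrm{OPT}$ be the least number of links in a connected network. A *wheel* is a directed cycle through all nodes. It gives every node the largest possible utility, $U-\kappa$.

A *move* $G\to G'$ changes the action of one node $i$. Its *loss* is $\max\{u_i(G)-u_i(G'),0\}$. A move of loss zero is *free*.

### B. Perturbed learning automata

In the dynamics of [1], [2], node $i$ keeps a probability vector $x_i$ on its action set $\mathcal A_i$. In each round it draws an action $\alpha_i$ from $x_i$, except that with probability $\lambda$ it *trembles* and draws uniformly. It then observes its utility and updates

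$$x_i\leftarrow x_i+\epsilon\,u_i(\alpha)\,(e_{\alpha_i}-x_i).$$

Here $e_{\alpha_i}$ is a unit vector and $0<\epsilon<1/U$.

### C. Related work

*Network formation.* With $b=1$ and unrestricted neighborhoods, (1) is the one-way flow model of Bala and Goyal [3], whose best-response process converges to a wheel. Chasparis and Shamma [4] studied restricted neighborhoods and identified the Nash networks as the minimal ones. Stochastic stability in other network models was studied in [5], [6]. The ratio considered here is an instance of the price of stochastic anarchy [7].

*Learning automata.* For this game, the conclusion of [1] is that stochastically stable networks are Nash networks. Later work adds aspiration levels and so changes the dynamics [8]. We use the tree formula of Freidlin and Wentzell [9] and the radius–coradius argument of Ellison [10]. Bounding absorption probabilities by exponential super- and submartingales goes back to Norman [11].

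*Minimum connected subgraphs.* Khuller, Raghavachari and Young [12] used cycle contraction to prove a tight ratio of $7/4$ for the local search that replaces two links by one. We also contract cycles, and we count terminal components as Eswaran and Tarjan do [13]. Our first construction overlays two cycles, as does a bad example in [12]. Centralized polynomial-time algorithms achieve $3/2$ [14] and, recently, slightly less [15]. These results do not determine which networks a learning process selects.

### D. Contributions

To our knowledge, no bound below the factor $2$ for Nash networks was known for these dynamics on general hosts. Our contributions are as follows.

- **(C1)** We prove the factor $3/2$ when $\kappa\le1/8$, and when $\kappa<2/3$ with a large offset (Theorem 3.1).
- **(C2)** We show that no factor below $3/2$ holds for any $\kappa$ and $b$, even on hosts that contain a wheel (Theorem 3.2).
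- **(C3)** We show that no factor below $2$ holds when $\kappa\ge2/3$, for any $b$ (Theorem 3.3).

Both constructions use neighborhoods that are not mutual.

## III. Stochastic Stability

### A. Terminology and notation

We take one result from [1], its Theorem 3.1. *For fixed $\epsilon$, as $\lambda\downarrow0$, the invariant measures of the dynamics converge weakly to a measure $\pi_\epsilon$ on the pure strategy profiles. It is the unique invariant distribution of the finite chain $\hat P$ in which one uniformly chosen agent trembles once and the unperturbed dynamics then run to their limit.*

Section IV shows that

$$W(G)\doteq\lim_{\epsilon\downarrow0}\,-\epsilon\log\pi_\epsilon(G)$$

exists. We call $\mathcal S^*\doteq\{G:W(G)=0\}$ the set of *stochastically stable networks*. It satisfies $\pi_\epsilon(\mathcal S^*)\to1$, and it contains every network whose probability does not tend to zero.

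### B. Main results

**Theorem 3.1 (Upper bound).** *Suppose that either*

*(i) $\kappa\le1/8$ and $b>0$, or*

*(ii) $\kappa<2/3$ and $b\ge b_0(n,\kappa)$, for a suitable finite $b_0(n,\kappa)$.*

*Then, on every $n$-node host, every $G\in\mathcal S^*$ satisfies*

$$|G|\le \mathrm{OPT}+\tfrac n2-1<\tfrac32\,\mathrm{OPT}.$$

**Theorem 3.2 (The wheel need not be selected).** *For every $\kappa\in(0,1)$ there are arbitrarily large hosts containing a wheel such that, for every $b>0$, the set $\mathcal S^*$ consists of a single network with more than $\frac32n-\sqrt n$ links.*

**Theorem 3.3 (Expensive links).** *For every $\kappa\in[2/3,1)$ there are arbitrarily large hosts with $\mathrm{OPT}=n+O(\sqrt n)$ such that, for every $b>0$, every network in $\mathcal S^*$ has $2n-O(\sqrt n)$ links.*

### C. Discussion

Stable networks are always minimal (Proposition 4.1), so their ratio to $\mathrm{OPT}$ is below $2$. The three theorems therefore give

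$$\sup_H\ \limsup_{b\to\infty}\ \max_{G\in\mathcal S^*}\frac{|G|}{\mathrm{OPT}}=\begin{cases}3/2,&0<\kappa<2/3,\\ 2,&2/3\le\kappa<1.\end{cases}$$

For $\kappa\le1/8$ and for $\kappa\ge2/3$, the same suprema hold at every fixed $b>0$.

The simulation in [1] uses $\kappa=1/2$ on a ring of mutual neighbors. The minimal networks there are the wheels and the two-way paths, and a two-way path has $2n-2$ links. For large offsets, Theorem 3.1 leaves only the wheels. Theorem 3.2 shows that this outcome does not extend to general hosts.

The threshold solves $\kappa=2(1-\kappa)$. Adding a redundant link loses $\kappa$, and this is how the automata find improvements. Cutting off two nodes, one at a time, loses $2(1-\kappa)$. That can start an arbitrarily long sequence of free moves which undoes the improvements.

## IV. Technical Derivation

### A. One-step transition probabilities

Consider a move $G\to G'$ of node $i$, with $u=u_i(G)$ and $v=u_i(G')$. After the tremble, the other nodes keep their pure strategies. The probability $x$ of the new action starts at $\epsilon v$ and evolves as

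$$x\mapsto\begin{cases}x+\epsilon v(1-x)&\text{with probability }x,\\ x-\epsilon ux&\text{with probability }1-x.\end{cases}\tag{2}$$

Hence $\hat P_{GG'}=q_\epsilon(u,v)/(n|\mathcal A_i|)$, where $q_\epsilon(u,v)$ is the probability that (2) converges to $1$. Off-diagonal entries of $\hat P$ that are not moves vanish.

**Lemma 4.1 (Resistance).** *The limit $r(u,v)\doteq\lim_{\epsilon\downarrow0}-\epsilon\log q_\epsilon(u,v)$ exists. If $v\ge u$, then $q_\epsilon\ge\epsilon v$ and $r=0$. Otherwise,*

$$\frac{2(u-v)}{u^2}\le r(u,v)\le\frac{2(u-v)}{v^2}.\tag{3}$$

**Proof.** See Appendix A. $\square$

This disagrees with [1, Lemma 5.2(b)–(c)], which keeps only the shortest trajectory of (2) and so makes even profitable moves exponentially unlikely. We therefore do not use Theorems 5.1 and 6.1 of [1], which rest on that lemma.

Write $r(G,G')$ for the *resistance* of a move. The resistance of a sequence or tree of moves is the sum over its moves. By [9, Ch. 6, Lemma 3.1], $\pi_\epsilon(G)$ is proportional to the sum, over spanning trees directed toward $G$, of the product of their transition probabilities. Thus $W(G)$ exists. It is the least resistance of such a tree, minus the minimum of this quantity over all roots.

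### B. Criteria for stochastic stability

The *level* of a move $G\to G'$ is $W(G)+r(G,G')$.

**Lemma 4.2.** *The following hold.*

*(a) $W(G')$ is at most the level of any move into $G'$.*

*(b) For a nonempty proper set of networks, the least level of a move leaving it equals the least level of a move entering it.*

*(c) Suppose that a set $\mathcal B$ can be reached from every network with resistance at most $\beta$, and that every move leaving $\mathcal B$ has resistance greater than $\beta$. Then $\mathcal S^*\subseteq\mathcal B$.*

*(d) Suppose that $G^*$ has no free move and can be reached from every network with resistance at most $\beta$. Suppose also that free moves lead back to $G^*$ from every network reachable from $G^*$ with resistance at most $\beta$. Then $\mathcal S^*=\{G^*\}$.*

**Proof.** Part (a) follows from $\pi_\epsilon(G')\ge\pi_\epsilon(G)\hat P_{GG'}$. Part (b) follows from the equality of the stationary flows into and out of the set. In (c), a stable network outside $\mathcal B$ would give, by (a), an entering move of level at most $\beta$, contradicting (b).

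Part (d) is Ellison's argument [10]. Let $\mathcal F$ be the set of networks from which free moves lead to $G^*$. Take an optimal tree rooted at $G\ne G^*$. Replace all arrows starting in $\mathcal F$ by a free tree on $\mathcal F$ rooted at $G^*$.

If $G\in\mathcal F$, the result is a cheaper tree rooted at $G^*$. Otherwise we have saved more than $\beta$, because we deleted the route from $G^*$ up to its first exit from $\mathcal F$. Now redirect the arrows along a cycle-free sequence from $G$ to $G^*$ of resistance at most $\beta$. This again gives a cheaper tree rooted at $G^*$. $\square$

### C. Stable networks are Nash networks

We use two elementary facts.

**(F1)** Adding a link from an unseen node gains at least $1-\kappa$. In a disconnected network, some host link has a tail that its head does not see. Hence free moves lead from every network to a connected one.

**(F2)** A move of $i$ does not change which nodes $i$ reaches. If the move disconnects a connected network, then $i$ no longer sees some node that it previously held. By (F1), its utility is then at least $1-\kappa$ below that of a best response. In particular, best responses preserve connectivity.

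**Proposition 4.1.** *Every $G\in\mathcal S^*$ is connected, minimal and a Nash equilibrium.*

**Proof.** Among connected networks reachable from $G$ by free moves, choose $G_1$ with the fewest links. By (F2), $G_1$ is a Nash equilibrium. Every free move from it is therefore a best response, and leads to a connected network with $|G_1|$ links.

By induction, the set of networks reachable from $G_1$ by free moves consists of connected Nash equilibria. No move of level zero leaves this set, so none enters it. Hence it contains $G$. A connected Nash equilibrium has no redundant link. $\square$

## V. The Upper Bound

### A. Exchanges of links

An *exchange* adds one host link to a connected network and then deletes another link, keeping the network connected.

A link $f$ of a minimal digraph $G$ is *loose* if it is the only link leaving some node set $S_f$ such that both $S_f$ and its complement induce connected subgraphs. Any other host link leaving $S_f$ can be exchanged for $f$.

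**Lemma 5.1.** *Let $G$ be a minimal digraph on $n$ nodes. Every connected digraph on the same nodes that contains all loose links of $G$ has at least $2(|G|-n+1)$ links.*

**Proof.** See Appendix B. $\square$

**Proposition 5.1.** *Let $G_0$ be a minimal network with $|G_0|>\mathrm{OPT}+n/2-1$. Then some sequence of exchanges leads from $G_0$ to a network that is not minimal. The added links, except possibly the last, can be chosen to have distinct heads.*

**Proof.** Suppose that there is no such sequence. Let $O$ be an optimal network. Starting from $G_0$, perform exchanges that add links of $O$ with distinct heads and delete links outside $O$, for as long as possible. By assumption, the resulting network $G$ is minimal, and so is the result of any one further exchange.

Let $X$ be the set of loose links of $G$. For $f\in X\setminus O$, choose a link $e(f)\in O$ leaving $S_f$. It is not in $G$. Since the process has stopped, its head has already received another link of $O$. There are at most $\sum_i(d_i(O)-1)=|O|-n$ links with these two properties.

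We claim that $f\mapsto e(f)$ is injective. Suppose that $e$ leaves both $S_f$ and $S_g$, where $f\ne g$. If neither set contained the other, then both $S_g$ and its complement would meet both sides of $S_f$. Being connected, both would have to contain the link $f$, which is impossible. So we may assume $S_f\subsetneq S_g$, and then $f$ lies in $G[S_g]$.

From the tail of $g$, walk inside $S_g$ until first meeting $S_f$. Continue inside $S_f$ to the tail of $e$, traverse $e$, and continue outside $S_g$ to the head of $g$. This walk avoids $f$ and $g$. Thus $g$ is redundant in $G+e-f$, a contradiction.

Consequently $|X\setminus O|\le|O|-n$. Lemma 5.1, applied to $O\cup X$, gives $2(|G|-n+1)\le2|O|-n$. Since $|G|=|G_0|$, this contradicts the hypothesis. $\square$

### B. Stable networks are local minima

The next lemma needs a potential only for some of the moves. Let $\mathcal Z$ be a set of networks containing the connected ones, let $V:\mathcal Z\to\mathbb R$, and let $\beta\ge0$. A move $G\to G'$ with $G\in\mathcal Z$ is called

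- *reversible* if $G'\in\mathcal Z$ and $r(G,G')-r(G',G)=V(G')-V(G)$;
- *expensive* if free moves lead from $G$ or from $G'$ to some $G''\in\mathcal Z$ with $V(G)+r(G,G')>V(G'')+\beta$.

In the second definition, the empty sequence of free moves is allowed.

**Lemma 5.2.** *Suppose that every move from $\mathcal Z$ is reversible or expensive. Let $G_0\in\mathcal Z$ satisfy $W(G_0)=0$. Then no sequence of reversible moves from $G_0$ stays in $\{V\le V(G_0)+\beta\}$ and ends below $V(G_0)$.*

**Proof.** Let $\mathcal K$ be the set reachable from $G_0$ by moves of level at most $\beta$. By Lemma 4.2(a), $W\le\beta$ on $\mathcal K$, so $\mathcal K$ is closed under free moves. Let $m$ be the minimum of $V$ on $\mathcal K\cap\mathcal Z$. Let $\mathcal D$ be the set of maximizers of $W-V$ on $\mathcal K\cap\mathcal Z$. Since $W\ge0$, we have $W\ge V-m$ on $\mathcal D$.

Consider a move $G\to G'$ from $\mathcal D$ of level at most $\beta$. Then $V(G)+r(G,G')\le m+\beta$, so the move is not expensive. It is therefore reversible. If it left $\mathcal D$, its reverse would have strictly smaller level, because $W-V$ is smaller at $G'$. For a leaving move of least level, this contradicts Lemma 4.2(b).

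Hence no move of level at most $\beta$ leaves $\mathcal D$, and so none enters it. It follows that $G_0\in\mathcal D$ and $\mathcal K=\mathcal D$. Thus $V-V(G_0)=W\ge0$ on $\mathcal K$.

One direction of every move is free. A reversible move from $\mathcal K$ therefore has level $\max\{V(G),V(G')\}-V(G_0)$. A sequence as in the statement would remain in $\mathcal K$, where $V\ge V(G_0)$. $\square$

### C. Proof of Theorem 3.1

Suppose that $G_0\in\mathcal S^*$ violates the bound. By Propositions 4.1 and 5.1, there is a sequence of exchanges from $G_0$ after which one more link can be deleted. In each case we choose $\mathcal Z$, $V$ and $\beta$ so that this sequence contradicts Lemma 5.2.

**Case (i).** Let $\mathcal Z$ be the set of connected networks. For $1\le d\le n-2$, put $a_d=r(U-\kappa d,\,U-\kappa(d+1))$. Define

$$V(G)=\sum_i\sum_{d=1}^{d_i(G)-1}a_d,\qquad \gamma=\frac{2\kappa}{(U-\kappa)^2},\qquad \tau=\frac{15}{49},\qquad\beta=(1+3\tau)\gamma<2\gamma.$$

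By (3), the sequence $a_d$ is nondecreasing, and a move from $\mathcal Z$ has resistance at least $\gamma/\kappa$ times its loss. Since $U-\kappa\ge n-2$ and $\kappa\le1/8$, convexity gives

$$\gamma\le a_d\le\gamma\Big(1-\frac{d}{8(n-2)}\Big)^{-2}\le\gamma\Big(1+\frac{\tau d}{n-2}\Big).\tag{4}$$

A move within $\mathcal Z$ that changes the number of links by at most one is reversible. A move within $\mathcal Z$ that increases it by two or more is expensive, with $G''=G$. One that decreases it by two or more is expensive, with $G''=G'$.

For a disconnecting move, let $G''$ result from a best response of the mover, which saves $k\ge0$ links relative to $G$. By (F2),

$$V(G)-V(G'')+r(G,G')\ge k\gamma+\frac\gamma\kappa(1-\kappa-\kappa k)\ge7\gamma>\beta.$$

So Lemma 5.2 applies.

Consider an exchange other than the last, adding a link into $i$. The current in-degree $d$ of $i$ is at most $d_i(G_0)$, and $V$ increases by at most $a_d-a_1$. This is zero if $d=1$. Moreover,

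$$\sum_{i:\,d_i(G_0)\ge2}d_i(G_0)\le2(|G_0|-n)\le2(n-2).$$

By (4), any initial run of these exchanges raises $V$ by at most $2\tau\gamma$. One further addition raises it by at most $(1+\tau)\gamma$. The sequence therefore stays in $\{V\le V(G_0)+\beta\}$. Its last two deletions lower $V$ by at least $2\gamma>\beta$, which is the required contradiction.

**Case (ii).** As $b\to\infty$, (3) shows that $U^2r/2$ tends to the loss of the move. By the tree formula, $U^2W/2$ tends to a function $W_\infty\ge0$. There are finitely many hosts on $n$ nodes, so for $b\ge b_0(n,\kappa)$ the equality $W(G)=0$ implies $W_\infty(G)=0$.

Lemma 4.2(a)–(b) pass to the limit. Hence Lemma 5.2 holds for $W_\infty$, with losses in place of resistances.

Let $\mathcal Z$ consist of the networks having a strong component $R$ with $|R|\ge n-1$ that reaches every node. Put

$$V(G)=\kappa|G|+n-|R|,\qquad\beta=\kappa.$$

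Suppose that $i\in R$ moves. It still reaches every node, so the set $R'$ consisting of $i$ and the nodes it now sees is a strong component. Its utility decreases by the signed amount $\kappa|G'|+n-|R'|-V(G)$. If $|R'|\ge n-1$, the move is therefore reversible.

If $|R'|\le n-2$, repeatedly add a host link that enters the component of $i$. These moves are free, and at most $n-|R'|$ of them produce a connected network $G''$. Hence

$$V(G)+\text{loss}-V(G'')\ge(1-\kappa)(n-|R'|)\ge2(1-\kappa)>\kappa,$$

and the move is expensive.

Suppose instead that the node outside $R$ moves. If it keeps at least one link, it still sees every node and the move is reversible. If it drops all its links, let $G''$ be a network in which it keeps just one. Then $V(G)+\text{loss}-V(G'')=n-1-\kappa>\kappa$, so the move is expensive.

Along the exchanges, $V$ alternates between $V(G_0)$ and $V(G_0)+\kappa$. The final deletion brings it to $V(G_0)-\kappa$, contradicting Lemma 5.2. $\square$

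## VI. Lower Bounds

Both constructions use the same effect. A node that starts to see many nodes can buy redundant *spare* links in the same move, without loss. Later it can drop them to pay for cutting other nodes off. A node that has been cut off can gain by adding links, and these remain after it is reconnected.

### A. Proof of Theorem 3.2

**The host.** Let $k$ be large in terms of $\kappa$. Constants in $O(\cdot)$ may depend on $\kappa$, but not on $b$. Put $M=k^2$, $s=\lfloor2k/\kappa\rfloor$, and

$$y_0=k+1,\qquad y_{j+1}=y_j+1+(M-j)\quad(0\le j<M),\qquad N=y_M.$$

The *ring nodes* are $0,\dots,N-1$, taken modulo $N$. The *hubs* are $y_1,\dots,y_{M-1}$. The *gaps* are the ring nodes $y_j$ and $y_j+1$ for $1\le j<M$. Every other ring node $x$ has an additional *relay* node $w_x$. The host has four kinds of links:

- *up links* $x\to x+1$;
- *down links*, namely $x+1\to x$ if $x$ is a gap, and $x+1\to w_x\to x$ otherwise;
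- *hub shortcuts* $y_{j+1}\to y_j$ for $1\le j<M$;
- *starter shortcuts* $z\to x$ for $0\le x\le2k<z\le y_1+s$.

For large $k$ we have $y_1+s<y_2$. Thus starter shortcuts pass over no gaps other than $y_1$ and $y_1+1$.

The down links form a wheel. Every connected network contains both links of every relay. Let $G^*$ consist of these relay links and all up links. Then

$$n=2N-2(M-1)=M^2+M+2k+4,\qquad |G^*|=3N-4(M-1)=\tfrac32n-(M-1).$$

In particular, $|G^*|>\frac32n-\sqrt n$.

Let $\mathcal B$ be the set of networks containing all up links and all links into relays. Free moves lead from any member of $\mathcal B$ to $G^*$: add the missing links out of relays, then delete the redundant links. We will apply Lemma 4.2(d) with $\beta=56k/U^2$.

**Claim 1.** *From every network, the wheel or $\mathcal B$ can be reached with total loss at most $3$.*

By (F1), we may start from a connected network. Add the down links into $y_1$ and $y_1+1$ if they are absent, at loss at most $2\kappa$. All starter shortcuts are now redundant, and we delete them.

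Suppose first that, for each $1\le j<M$, either the shortcut into $y_j$ is present or both down links into $y_j$ and $y_j+1$ are present. Then a downward cycle passes through all hubs. Each node $y_j+1$ switches to holding only its down link. Each hub then gives up its shortcut, if it has one, and holds its down link. These moves preserve connectivity and do not increase the number of links, so they are free. The network now contains the wheel, and all other links can be deleted.

Otherwise there is a gap $g$ such that no link passes downward from $g+1$ to $g$. Every up link $x-1\to x$ with $x\ne g+1$ must then be present. Indeed, no other link enters the cyclic interval $x,x+1,\dots,g$ together with its relays. Adding $g\to g+1$, if necessary, reaches $\mathcal B$.

**Claim 2.** *From the wheel, $\mathcal B$ can be reached with total loss at most $6k+3$.*

Call a node *hidden* if node $0$ does not see it. Throughout the steps below, node $0$ reaches every node. A node that is not hidden therefore sees exactly the nodes that are not hidden.

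1. Node $0$ replaces its down link by $2k+1\to0$. This hides $1,\dots,2k$ and $w_0,\dots,w_{2k}$, at loss $4k+1$.

2. In the order $x=1,\dots,2k$, node $x$ adds the up link into it and sees $2(x-1)$ more nodes. If $x>k$, it also adds $s$ spare links from $y_1+1,\dots,y_1+s$ in the same move. The loss is at most $\kappa$ for $x=1$ and for each $x>k$, and zero otherwise.

3. Node $0$ returns to its down link. This move is free, and afterwards no node is hidden.

4. For $t=1,\dots,k$, node $x=2k+1-t$ drops its spare links and replaces its down link by the shortcut from $z=x+1+tk$. The hidden set becomes $\{x+1,\dots,z-1\}\cup\{w_x,\dots,w_{z-1}\}$, of size $2tk+1$. Since $\kappa s>2k-\kappa$, these moves lose at most $1+k\kappa$ in total. The last shortcut is $y_1\to y_0$.

5. Let *segment* $j$ consist of the ring nodes strictly between $y_j$ and $y_{j+1}$, with their relays. Its size is $2M$ for $j=0$ and $2(M-j)-1$ for $j\ge1$. For $j=0,\dots,M-1$, we make the following moves, starting with exactly segment $j$ and $w_{y_0}$ hidden.

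   First, in increasing order, each of $y_j+2,\dots,y_{j+1}-1$ adds the up link into it, if absent. These moves are free by (F1). Then $y_{j+1}$ adds the up link into it, which reveals segment $j$. If $j<M-1$, it replaces its down link by its hub shortcut in the same move, which hides segment $j+1$. The newly hidden segment is smaller by at least two nodes, so the move is free. For $j=M-1$, the move is free by (F1).

6. For $1\le j<M$, node $y_j+1$ replaces its down link by the up link into it. This is free, since it still sees $y_j+2$ along $y_j+2\to\dots\to y_{j+1}\to y_j\to y_j+1$.

All up links are now present, which proves Claim 2.

Thus $G^*$ is reachable from every network with total loss at most $7k$. After each move that is not free, the mover misses at most $2M+1$ nodes and pays at most $2k+2$ for links. Its utility is therefore at least $U/2$. By (3), the total resistance is at most $\beta$.

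**Claim 3.** *No sequence from $G^*$ of resistance at most $\beta$ leaves $\mathcal B$.*

By (3), such a sequence has total loss at most $28k$. On $\mathcal B$, define

$$D(G)=(1-\kappa)\,|G^*\setminus G|+\kappa\,|G\setminus G^*|.$$

In $\mathcal B$, every ring node sees all nodes except the relays whose outgoing link is missing. Hence a move within $\mathcal B$ changes the mover's utility by minus the change in $D$. So $D\le28k$ until the sequence leaves $\mathcal B$. Until then, the network differs from $G^*$ in $O(k)$ links, and all utilities are $U-O(k)$.

There are two ways to leave $\mathcal B$. A relay may drop its only link, at loss $n-O(k)$. Alternatively, a ring node $x$ may drop the up link into it.

In the second case, all but $O(k)$ of the hubs $y_2,\dots,y_{M-1}$ differ from $x$ and hold only their up link. Let $y$ be the first such hub above $x$ in cyclic order. After the move, no link enters the interval from $x$ to $y$ together with its relays. So $x$ sees none of the other such hubs, and its loss is at least $M-O(k)$.

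Both losses exceed $28k$ for large $k$, which proves Claim 3. Finally, $G^*$ has no free move, since $D>0$ elsewhere on $\mathcal B$. Lemma 4.2(d) gives $\mathcal S^*=\{G^*\}$. $\square$

### B. Proof of Theorem 3.3

**The host.** There are nine central nodes $g,h,z,s_1,s_2,t_1,t_2,m_1,m_2$, with links

$$z\to h\to g,\qquad h\leftrightarrow s_1\leftrightarrow s_2,$$

$$h\to t_1\to t_2\to h,\qquad h\to m_1\to m_2\to h,\qquad m_1\to t_2.$$

Let $L$ be large in terms of $\kappa$, and attach $2L$ copies of the following *branch*. A branch has its own nodes $a_1,\dots,a_L,c,y$ and sixteen *feeder* nodes. With $a_0=g$, its links are:

- *forward links* $a_x\to a_{x+1}$ for $0\le x<L$;
- *return links* $a_{x+1}\to a_x$ for $0\le x\le L-3$, and $a_L\to a_{L-2}$;
- the *closing link* $a_L\to c$;
- eight paths from $g$ to $c$, each through two feeders of its own;
- $c\to y$, $h\to y$, $y\to z$ and $c\to t_2$.

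Thus $n=2L(L+18)+9$. A branch is *good* if it has its closing link and no return link. It is *bad* if it has all its return links and no closing link.

Call a network *normal* if every branch is good or bad, every $y$ holds only its $c$, node $t_2$ holds only $t_1$, and all links not restricted by these conditions are present. Normal networks are connected. The one with all branches good has $n+18L+3$ links, so $\mathrm{OPT}=n+O(\sqrt n)$.

Call $g$, the nodes $a_x$, the feeders and the nodes $c$ *protected*. Let $\mathcal B$ be the set of networks in which the protected nodes hold exactly their host links other than the closing links, and in which $g$ reaches $h$. Every member of $\mathcal B$ has at least $2L(2L-1)=2n-O(\sqrt n)$ links. We will apply Lemma 4.2(c) with

$$\beta=\frac{2\kappa}{(U-5)^2}.$$

**Leaving $\mathcal B$.** There are three kinds of leaving moves.

First, a node $c$ may change its action. Adding the closing link shows it nothing new, and each feeder link that it drops costs it two nodes. Its loss is thus at least $\kappa$. Its utility before the move is at most $U-8\kappa<U-5$. By (3), the resistance exceeds $\beta$.

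Second, another protected node may move. It can only drop links, and it loses at least two nodes per dropped link:

- Dropping a return link loses the rest of that path, which has at least two nodes.
- If $g$ drops $h$, it loses $h$ and at least one node $c$.
- Dropping a forward link, or the link into a feeder, loses $g$ and the paths of all other branches.

The loss is therefore at least $2-\kappa$.

Third, an unprotected node may destroy all paths from $g$ to $h$. It lay on those paths and still reaches $h$, so it must have stopped seeing $g$. It then sees none of the $2L^2$ nodes $a_x$ with $x\ge1$, all of which it saw before. There are only $O(L)$ other nodes, and it saves only $O(L)$ links. Its loss also exceeds $2-\kappa$.

In the last two cases the resistance is at least $2(2-\kappa)/U^2$. This exceeds $\beta$ for large $L$, uniformly in $b$.

**Reaching a normal network.** By (F1), start from a connected network. Connectivity forces every link except the return and closing links, the links into the nodes $y$, and the links $m_1\to t_2$ and $c\to t_2$.

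Each $y$ switches to holding only its $c$. Then $t_2$ drops all links except the one from $t_1$. In every branch with a closing link, the return links are dropped. These moves preserve connectivity and are free. A branch without its closing link is already bad. The network is now normal.

**The only two losing moves.** Node $s_1$ drops $s_2$, and then $h$ drops $s_1$. Each move loses $1-\kappa$ and leaves the mover with utility at least $U-5$. Since $\kappa\ge2/3$, their total resistance is at most

$$\frac{4(1-\kappa)}{(U-5)^2}\le\beta.$$

Next, $s_1$ adds $s_2$ again. Then $h$ replaces $m_2$ by $s_1$, gaining $s_1,s_2$ and losing $m_1,m_2$. Both moves are free. The network is now normal except that $m_2\to h$ is missing. Call such a network *ready*.

**Accumulating spare links.** From a ready network, perform the following four free moves.

| Mover | Change in the nodes it holds | Unseen before | Unseen after | Gain |
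|---|---|---|---|---|
| $t_2$ | replaces $t_1$ by $m_1$ | $m_1,m_2$ | $t_1,m_2$ | $0$ |
| $h$ | replaces $t_2$ by $m_2$ | $t_1,m_2$ | $t_1,t_2$ | $0$ |
| $t_2$ | replaces $m_1$ by $t_1$ and one new node $c$ | $t_1$ | none | $1-\kappa$ |
| $h$ | replaces $m_2$ by $t_2$ | $t_1,t_2$ | $m_1,m_2$ | $0$ |

Their only net effect is one spare link $c\to t_2$. Spare links do not alter the table, because every $c$ already reaches $h$ through its $y$ and $z$. Repeat the four moves until $t_2$ holds all $2L$ nodes $c$.

**Converting a good branch.** Choose a good branch and make the following moves.

1. Its node $y$ replaces $c$ by $h$. This is free, since $y$ sees $c$ through $t_2$ and $h$.
2. Node $t_2$ drops all $2L$ spare links. It loses only the $L+17$ nodes of this branch other than $y$. This is free, since $2\kappa L\ge4L/3\ge L+17$.
3. No link now leaves $\{a_1,\dots,a_L,c\}$. The nodes $a_{L-2},\dots,a_1,g$ add their return links, in this order. These moves are free by (F1).
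4. Node $c$ drops the now redundant closing link, and $y$ replaces $h$ by $c$. Both moves are free.

The network is ready again and has one more bad branch. Repeating the accumulation and the conversion makes every branch bad, and the network then lies in $\mathcal B$. The total resistance is at most $\beta$, so Lemma 4.2(c) gives $\mathcal S^*\subseteq\mathcal B$. $\square$

## VII. Conclusions & Future Work

In the network formation game of [1], convergence to Nash equilibria cannot be strengthened to selection of the payoff-dominant network on general hosts. For large offsets it can be strengthened to a tight $3/2$ bound on the number of links when $\kappa<2/3$. For $\kappa\ge2/3$, the factor $2$ shared by all Nash networks is already the best possible.

We have not determined the worst-case ratio for a fixed offset when $1/8<\kappa<2/3$, and we have not estimated $b_0(n,\kappa)$. Mutual neighborhoods may also admit better constants.

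## Appendix A: Proof of Lemma 4.1

The chain (2) has drift $\epsilon(v-u)x(1-x)$, so it is a bounded sub- or supermartingale and converges. Its steps have size at least $\epsilon\min\{v(1-x),ux\}$, so the limit is $0$ or $1$. If $v\ge u$, it is a submartingale, and $q_\epsilon\ge\epsilon v$.

Let $v<u$. Define

$$\phi(z)=\int_0^1e^{zy}\,dy,\qquad F(x,p)=v\,\phi\big(pv(1-x)\big)-u\,\phi(-pux).$$

For $x\in[0,1]$, the function $F(x,\cdot)$ has positive derivative, is negative at $0$, and is positive for large $p$. It therefore has a unique root $p(x)>0$, which is continuous in $x$. Put $I(x)=\int_0^xp$.

Fix $\theta>0$ with $\theta\ne1$, and let $Y_t=\exp(\theta I(x_t)/\epsilon)$. Given $x_t=x$,

$$\mathbb E\Big[\frac{Y_{t+1}}{Y_t}\Big]-1=\theta x(1-x)\Big[p_+v\,\phi\big(\theta p_+v(1-x)\big)-p_-u\,\phi(-\theta p_-ux)\Big].$$

Here $p_+$ and $p_-$ are the averages of $p$ over the upward and downward steps. As $\epsilon\downarrow0$, the bracket converges uniformly to $p(x)F(x,\theta p(x))$. This limit has the sign of $\theta-1$ and is bounded away from zero.

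Thus, for small $\epsilon$, the bounded process $Y$ is a supermartingale if $\theta<1$ and a submartingale if $\theta>1$. Moreover,

$$\mathbb E[Y_\infty]=1+q_\epsilon\big(e^{\theta I(1)/\epsilon}-1\big),\qquad Y_0\to e^{\theta vp(0)}>1.$$

Letting $\epsilon\downarrow0$, and then $\theta\to1$ from each side, gives $r(u,v)=I(1)$.

It remains to bound $p=p(x)$. The function $\psi=\log\phi$ is increasing and convex, with $\psi(0)=0$. Hence

$$-\psi(-pv)\le\psi\big(pv(1-x)\big)-\psi(-pux)=\log\frac uv\le\psi(pu).$$

For $0\le t<1$, comparing power series gives $\phi(2t)\le1/(1-t)$. With $t=1-v/u$, we obtain $pu\ge2t$.

For $t\ge0$, the inequality $\phi(-2t)\le1/(1+t)$ is equivalent to $\tanh t\le t$. With $t=u/v-1$, we obtain $pv\le2t$. Integrating these two bounds over $x$ proves (3). $\square$

## Appendix B: Proof of Lemma 5.1

We begin with two observations about a minimal digraph $G$.

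First, both links of a 2-cycle $a\leftrightarrow a'$ are loose. Let $S$ be the set reachable from $a$ without $a\to a'$, and define $S'$ symmetrically. By minimality, $a'\notin S$ and $a\notin S'$. No link leaves $S\cap S'$ or $S\cup S'$, so $S$ and $S'$ partition the nodes. Only the 2-cycle joins them, so each induces a connected subgraph.

Second, let $C$ be a cycle of $G$. Contracting $C$ to one node removes only the links of $C$ and creates no parallel links, because a chord or a parallel link would be redundant. The digraph $G/C$ is minimal, and its loose links are loose in $G$. The contraction lowers $|G|-n+1$ by one.

For a set $X$ of links, consider the spanning subgraph formed by $X$. Let $\sigma(X)$ be the number of its strong components that no link of $X$ leaves. A connected digraph containing $X$ has at least $|X|+\sigma(X)-1$ links, since each such component needs a leaving link when $\sigma(X)\ge2$. It therefore suffices to prove that

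$$|X|+\sigma(X)-1\ge2(|G|-n+1)$$

whenever $X\subseteq G$ contains all loose links.

We use induction on $n$, the case $n=1$ being trivial. It is enough to find a cycle $C$ whose contraction lowers $|X|+\sigma(X)$ by at least two, where $X$ is replaced by $X\setminus C$.

If $X$ contains a cycle, contract it. Then $|X|$ drops by at least two and $\sigma$ is unchanged.

Otherwise $G$ has no 2-cycle, and $\sigma(X)$ counts the nodes with no outgoing link in $X$. Let every node select an outgoing link, from $X$ if possible. The selected links contain a cycle $C$, of length at least three. Each node of $C$ either contributes its selected link to $|X|$ or contributes itself to $\sigma(X)$. Contraction removes all these contributions. The only new component that can be counted is the one containing the contracted node. The decrease is thus at least $|C|-1\ge2$. $\square$

## References

[1] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," arXiv:1709.05859. Numbering follows the arXiv text.

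[2] G. C. Chasparis and J. S. Shamma, "Distributed dynamic reinforcement of efficient outcomes in multiagent coordination and network formation," *Dynamic Games and Applications*, vol. 2, 2012.

[3] V. Bala and S. Goyal, "A noncooperative model of network formation," *Econometrica*, vol. 68, 2000.

[4] G. C. Chasparis and J. S. Shamma, "Network formation: Neighborhood structures, establishment costs, and distributed learning," *IEEE Trans. Cybernetics*, vol. 43, 2013.

[5] M. O. Jackson and A. Watts, "The evolution of social and economic networks," *J. Economic Theory*, vol. 106, 2002.

[6] F. Feri, "Stochastic stability in networks with decay," *J. Economic Theory*, vol. 135, 2007.

[7] C. Chung, K. Ligett, K. Pruhs, and A. Roth, "The price of stochastic anarchy," in *Proc. SAGT*, 2008.

[8] G. C. Chasparis, "Aspiration-based perturbed learning automata in games with noisy utility measurements. Part A: Stochastic stability in non-zero-sum games," arXiv:2511.11602.

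[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[10] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Review of Economic Studies*, vol. 67, 2000.

[11] M. F. Norman, "On the linear model with two absorbing barriers," *J. Mathematical Psychology*, vol. 5, 1968.

[12] S. Khuller, B. Raghavachari, and N. Young, "Approximating the minimum equivalent digraph," *SIAM J. Computing*, vol. 24, 1995.

[13] K. P. Eswaran and R. E. Tarjan, "Augmentation problems," *SIAM J. Computing*, vol. 5, 1976.

[14] A. Vetta, "Approximating the minimum strongly connected subgraph via a matching lower bound," in *Proc. SODA*, 2001.

[15] M. Hajiaghayi and C. Yun, "Breaking long-standing barriers for minimum strongly connected spanning subgraphs," arXiv:2611.35563.
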